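\documentclass[11pt]{article}

\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{K}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pscal}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Finitely Many Online E-Steps Are Almost Sufficient\\
in Compact Analytic Latent Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the likelihood can be kept by an online algorithm which, like that of
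\cite{cappe:moulines:2009}, stores a fixed number of running averages. The models considered have a
compact convex semialgebraic parameter set, a positive likelihood that is analytic in the
parameter, and log-likelihood derivatives with moments of all orders. They may be non-identifiable
and have singular Fisher information. For data drawn from such a model and any $\epsilon>0$, we show
that online E-steps at finitely many frozen parameter values suffice to maximise the unnormalised
log-likelihood globally to within $\epsilon$, and to recover the posterior under any prior to within
$\epsilon$ in total variation. These bounds hold in expectation and uniformly in the sample size.
They extend, beyond a fixed sample size, to finite-state hidden Markov models with positive
transitions. For independent observations and $d$ parameters, $2d+1$ averages already give a
Kullback-Leibler risk $O(1/n)$, uniformly over the model. Finally, for Poisson mixtures whose weights
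may vanish, the least memory with which any one-pass algorithm reaches posterior accuracy $\epsilon$
is of order $\log n\,\log(1/\epsilon)/\log\log(1/\epsilon)$ bits for large $n$.
\end{abstract}

%==================================================================
\section{Introduction}
In an exponential family, the whole likelihood is determined by a few sums and the data need not be
stored. By the Koopman-Pitman-Darmois theorem (see \citealp{koopman:1936}), no other smooth family
of densities with fixed support has this property. Latent data models are an intermediate case: the
complete data often have a finite-dimensional sufficient statistic, while the observations usually
do not.

The online Expectation-Maximisation (EM) algorithm of \cite{cappe:moulines:2009} averages
conditional expectations of the complete data statistic. Under a stability condition it converges to
stationary points, and near a non-degenerate minimum of the Kullback-Leibler divergence its averaged
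iterates are as accurate as maximum likelihood. This is a local and pointwise guarantee. Latent data
likelihoods may have several maxima, and their information matrix degenerates wherever components
merge or disappear. Near such points the likelihood is not approximately quadratic and even batch EM
is slow \citep{dwivedi:2020}. These are also the points that matter when the number of components is
tested or inferred. We therefore ask whether a summary whose size does not depend on the number $n$
of observations can support the same inference as the full sample, over the whole parameter set.

We show that it can, up to any prescribed error $\epsilon>0$, for analytic models on compact
parameter sets that satisfy a positivity and a moment condition (Assumption~\ref{assum:iid}). The
summary consists of online E-steps performed at parameter values which are never updated. From it we
rebuild the log-likelihood function. In a well-specified model, the reconstruction gives the global
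maximum of the unnormalised log-likelihood, and the posterior under any prior, with expected error at
most $\epsilon$ for every $n$. The number of stored averages grows more slowly than any power of
$1/\epsilon$. Neither an exponential family of complete data nor an explicit M-step is required, and
the result carries over to finite-state hidden Markov models with positive transitions. A positive
error is unavoidable in general: for Poisson mixtures whose weights may vanish, no one-pass
algorithm with $O(\log n)$ bits recovers all posteriors with an error tending to zero.

The main step is a geometric property that holds uniformly across the singularities of the model.
The log-likelihood ratios between pairs of parameter values, divided by the distance between the two
distributions, form a relatively compact set. We obtain this from a Noetherian property of analytic
functions and from resolution of singularities, so the constants in our bounds are not explicit.

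Section~\ref{sec:algo} describes the algorithm and its relation to earlier work. The general results
are stated in Section~\ref{sec:main}. Section~\ref{sec:pois} gives matching upper and lower bounds on
memory for Poisson mixtures. All proofs are in Appendix~\ref{sec:proofs}.

%==================================================================
\section{Algorithm Derivation}
\label{sec:algo}
\subsection{Likelihood Basics}
The complete data $X$ have density $f(x;\theta)$, where $\theta\in\Theta\subset\rset^d$. The
observation $Y$ is a function of $X$, with density $g_\theta=g(\cdot;\theta)$ relative to a
$\sigma$-finite measure $\mu$. We exclude the trivial case where all the $g_\theta$ define the same
law. Unless stated otherwise, $Y_1,Y_2,\dots$ are independent. We write $\PE_\theta$ when their
density is $g_\theta$, and $\PE_\pi$ when it is an arbitrary density $\pi$. Fix $\theta_0\in\Theta$
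and define the following functions on $\Theta$:
\[
 \ell_y(\cdot)=\log\frac{g(y;\cdot)}{g(y;\theta_0)},\qquad
 L_n=\sum_{i=1}^n\ell_{Y_i},\qquad
 \bar L_\theta=n^{-1}\PE_\theta[L_n].
\]
Let $\KL_n(\theta\|\theta')$ be the Kullback-Leibler divergence between the laws of $Y_{1:n}$ under
$\theta$ and $\theta'$, and set
\[
 \delta(\theta,\theta')=\int|g_\theta-g_{\theta'}|\,\rmd\mu,\qquad
 \Hel^2(\pi,g_\theta)=\int(\sqrt\pi-\sqrt{g_\theta})^2\,\rmd\mu .
\]
The norm $\|\psi\|_{C^k}$ is the largest absolute value, on the domain of $\psi$, of its partial
derivatives of orders $0$ to $k$.

For a prior $\nu$ on $\Theta$, let $\nu_n\propto\rme^{L_n}\nu$ be the posterior. We call a statistic
$M_n$ \emph{$\epsilon$-sufficient} if, for every $\nu$, there is a probability measure $\hat\nu_n$
which depends on the data only through $M_n$ and satisfies
\begin{equation}
 \label{eq:suff}
 \int\PE_\theta\|\nu_n-\hat\nu_n\|_{\mathrm{TV}}\,\nu(\rmd\theta)\le\epsilon .
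\end{equation}
In any decision problem with loss in $[0,1]$, replacing the sample by $M_n$ then increases the Bayes
risk by at most $2\epsilon$. The prior may depend on $n$, so that the definition covers local
alternatives around any sequence of parameter values.

\subsection{Existing Summaries of the Likelihood}
\cite{huggins:2017} obtain approximate sufficient statistics for generalised linear models by
replacing each $\ell_y$ with a polynomial. With a fixed degree, the approximation errors add up over
the observations. Sequential Monte Carlo methods for static parameters in state-space models either
degenerate or have a cost per observation that increases with time \citep{kantas:2015}. On the
theoretical side, \cite{muller:1979} studies the approximation of product experiments by multinomial
ones under abstract conditions on the model. For a smooth identifiable model with non-singular
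information, the compactness property that we need is elementary. Our concern is with the models
where these conditions fail.

The closest results for such models treat particular families. For Gaussian location mixtures,
finitely many moments yield optimal rates \citep{wu:yang:2020} and determine the Hellinger distance up
to constant factors \citep{doss:2023}. \cite{gassiat:vanhandel:2014} describe the local geometry of
location mixtures, and \cite{abraham:2023} compare the Kullback-Leibler divergence with the law of
three consecutive observations in two-state hidden Markov models. In greater generality,
\cite{belkin:sinha:2010} use Hilbert's basis theorem to learn polynomial families from finitely many
moments, at some polynomial rate. \cite{watanabe:2009} uses Noetherianity and resolution of
singularities to normalise the log-likelihood around one fixed true distribution. We borrow these
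tools and apply them to pairs of parameter values.

\subsection{The Proposed Algorithm}
\label{sec:def}
\begin{assumption}
\label{assum:iid}
\begin{description}
\item[(a)] The set $\Theta$ is compact and convex, has non-empty interior, and is of the form
$\{P_1\ge0,\dots,P_q\ge0\}$ for non-zero polynomials $P_i$.
\item[(b)] For each $y$, the function $g(y;\cdot)$ is positive and real analytic on a neighbourhood
of $\Theta$, which may depend on $y$.
\item[(c)] For all integers $k,p\ge1$,
$\sup_{\theta\in\Theta}\PE_\theta\|\ell_Y\|_{C^k}^p<\infty$.
\end{description}
\end{assumption}

Choose points $\alpha_1,\dots,\alpha_J$ of $\Theta$, which we call \emph{anchors}. They are said to
be \emph{$h$-dense} if every point of $\Theta$ is within distance $h$ of one of them. Let
\[
 \bar s(y)=\big(\nabla_\theta\log g(y;\alpha_j)\big)_{1\le j\le J}\in\rset^{Jd}.
\]
When Fisher's identity applies, the $j$th block equals
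$\PE_{\alpha_j}[\nabla_\theta\log f(X;\alpha_j)\mid Y=y]$, the result of an E-step at $\alpha_j$. The
only operation performed on the data is
\begin{equation}
 \label{eq:Estep}
 \hat s_{n+1}=\hat s_n+\frac1{n+1}\big(\bar s(Y_{n+1})-\hat s_n\big),\qquad \hat s_0=0 .
\end{equation}
This is the stochastic E-step of online EM, with the parameter frozen at each anchor.

The M-step is replaced by a reconstruction of $L_n$. The laws of $\ell_Y$ in the separable space
$C^\infty(\Theta)$ are mutually equivalent as $\theta$ varies. We discard once and for all the
$\mu$-null set of values $y$ for which $\ell_y$ lies outside their common support. For an integer
$\sigma>1+d/2$, let $\calE$ be the closed linear span of the remaining $\ell_y$ in the Sobolev space
of functions on $\Theta$ with $\sigma$ square integrable derivatives. Its Hilbert norm is denoted by
$\|\cdot\|$. For $\psi\in\calE$, put $G\psi=(\nabla\psi(\alpha_j))_{j\le J}$, so that
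$\hat s_n=GL_n/n$. For $s\in G\calE$, let $\calI(s)$ be the element $\psi\in\calE$ of least norm
such that $G\psi=s$. The map $\calI$ is linear and does not involve the data. Set
\begin{align}
 \tilde\theta_n&\in\operatorname*{argmin}_{\theta\in\Theta}
   \big\|\calI(\hat s_n-G\bar L_\theta)\big\|,\nonumber\\
 \hat L_n&=n\left\{\bar L_{\tilde\theta_n}+\calI\big(\hat s_n-G\bar L_{\tilde\theta_n}\big)\right\},
 \qquad
 \hat\theta_n\in\operatorname*{argmax}_{\theta\in\Theta}\hat L_n(\theta),
 \label{eq:Mstep}
\end{align}
where the optimisers are selected measurably.

The pilot $\tilde\theta_n$ matches observed and expected scores, as in \cite{gallant:tauchen:1996}.
Estimation from a fixed vector of averages is also the principle of the sketching method of
\cite{gribonval:2021}, whose analysis relies on normalised differences of distributions. In
\eqref{eq:Mstep}, interpolation is applied only to the difference between $L_n$ and its expectation
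under the pilot. For well-specified data this difference is of order $\sqrt n$, whereas $L_n$ is of
order $n$.

\subsection{An Example: Gaussian Mixtures and Mixtures of Regressions}
\label{sec:example}
Suppose that $X=(Y,W)$, where $W$ takes finitely many values and $f>0$. For a multi-index $a$,
\begin{equation}
 \label{eq:fisher}
 \frac{\partial^a g(y;\theta)}{g(y;\theta)}
 =\PE_\theta\left[\left.\frac{\partial^a f(X;\theta)}{f(X;\theta)}\right|Y=y\right].
\end{equation}
If the derivatives of $\log f(y,w;\cdot)$ of orders $1$ to $k$ are bounded by $R(y)$, it follows that
$\|\ell_y\|_{C^k}\le C_k(1+R(y))^k$.

Assumption~\ref{assum:iid} thus holds for multivariate Gaussian mixtures with means in a ball,
covariance eigenvalues in a compact subinterval of $(0,\infty)$, and weights bounded below by a
positive constant, since $R$ then grows polynomially. Any number of components may coincide. The same
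argument applies to mixtures of Gaussian or logistic regressions under the analogous constraints,
provided that the covariates have a known law with finite moments of all orders. An example where the
weights may vanish is given in Section~\ref{sec:pois}.

\subsection{Extensions}
Freezing the parameter is convenient for dependent data. In the online EM algorithm of
\cite{cappe:2011} for hidden Markov models, the smoothing recursion is approximate because the
parameter changes. At a fixed anchor it is exact.

\begin{assumption}
\label{assum:hmm}
The set $\Theta$ satisfies Assumption~\ref{assum:iid}(a). The observations follow a stationary hidden
Markov model with finitely many states. Its transition probabilities and, for each $y$, its emission
densities $f_w(y;\cdot)$ are positive and real analytic near $\Theta$. For all $k,p\ge1$,
\[
 \sup_{\theta\in\Theta}\PE_\theta\left[R_k(Y_1)^p\right]<\infty,\qquad\text{where}\quad
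 R_k(y)=\max_w\|\log f_w(y;\cdot)-\log f_w(y;\theta_0)\|_{C^k}.
\]
\end{assumption}

In this setting, $L_n$ is the log-likelihood of $Y_{1:n}$ minus its value at $\theta_0$, and
$\bar L_\theta=n^{-1}\PE_\theta[L_n]$ depends on $n$. The space $\calE$ is spanned by the
log-likelihoods of strings of all lengths, a null set being discarded for each length as before. The
vector $\hat s_n=GL_n/n$ is updated by running the prediction filter and its gradient at each anchor
\citep{cappe:moulines:ryden:2005}. This takes a fixed number of variables and a fixed number of
operations per observation. Equation~\eqref{eq:Mstep} is unchanged.

%==================================================================
\section{Approximation Issues}
\label{sec:main}
Below, $c$ and $C$ are positive constants which may change from line to line. Unless stated
otherwise, they depend only on the model and on the integers $\sigma$ and $p$. In particular, they
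never depend on $n$, on the true parameter or on the prior.

\subsection{Geometry of the Model}
Distant parameter values may define almost the same distribution, so that smoothness in $\theta$ does
not control errors on the statistical scale. The following proposition provides this control.

\begin{proposition}
\label{prop:geom}
Under Assumption~\ref{assum:iid}, there are integers $k,N\ge1$ and an analytic map
$b:\Theta\to\rset^N$ such that, for $\sigma>k+d/2$, all $\theta,\theta'\in\Theta$, $\psi\in\calE$ and
$n\ge1$,
\begin{gather}
 |\psi(\theta)-\psi(\theta')|\le C\|\psi\|_{C^k}\,\delta(\theta,\theta'),\label{eq:lip}\\
 c\,\delta(\theta,\theta')\le|b(\theta)-b(\theta')|\le C\,\delta(\theta,\theta'),\label{eq:embed}\\
 \|\bar L_\theta-\bar L_{\theta'}\|\le C\,\delta(\theta,\theta'),\qquad
 \PE_\theta\|L_n-n\bar L_\theta\|^2\le Cn,\label{eq:meanvar}\\
 c\,n\,\delta^2(\theta,\theta')\le\KL_n(\theta\|\theta')\le C\,n\,\delta^2(\theta,\theta').
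 \label{eq:KL}
\end{gather}
\end{proposition}

Inequality~\eqref{eq:lip} will be applied to the interpolation error in \eqref{eq:Mstep}. The norm of
this error is a small multiple of $\sqrt n$, and the posterior is concentrated on a set of
$\delta$-diameter of order $1/\sqrt n$. The two factors cancel.

\subsection{Likelihood and Posterior}
We can now state the main result.

\begin{theorem}
\label{theo:main}
Suppose that Assumption~\ref{assum:iid} holds. Let $p\ge1$ be an integer and $\sigma>k+p+d/2$. There
is $h_0>0$ such that, for any $h$-dense anchors with $h\le h_0$ and every $n\ge1$, the following
statements hold with $C$ independent of the anchors.
\begin{enumerate}
\item There is a random variable $W_n$ with $\sup_\theta\PE_\theta[W_n^2]\le C$ such that, almost
surely, for all $\theta,\theta'\in\Theta$,
\begin{equation}
 \label{eq:likerr}
 \left|\{\hat L_n(\theta)-\hat L_n(\theta')\}-\{L_n(\theta)-L_n(\theta')\}\right|
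 \le h^p\,W_n\sqrt n\,\delta(\theta,\theta').
\end{equation}
\item The estimator $\hat\theta_n$ satisfies
\[
 \sup_\theta\PE_\theta\Big[\max_\Theta L_n-L_n(\hat\theta_n)\Big]\le Ch^p,\qquad
 \sup_\theta\PE_\theta\big[\delta^2(\hat\theta_n,\theta)\big]\le C/n .
\]
\item The statistic $\hat s_n$ is $Ch^p$-sufficient, and one may take
$\hat\nu_n\propto\rme^{\hat L_n}\nu$ in \eqref{eq:suff}.
\item For independent observations with an arbitrary density $\pi$, \eqref{eq:likerr} remains true
and
\[
 \PE_\pi[W_n^2]\le C\big(1+\PE_\pi\|\ell_Y\|^2\big)\Big(1+n\inf_\theta\Hel^2(\pi,g_\theta)\Big).
\]
\end{enumerate}
\end{theorem}

There are $h$-dense sets with $O(h^{-d})$ points, and $p$ is arbitrary. Hence, for every $\gamma>0$,
\emph{$O(\epsilon^{-\gamma})$ running averages are $\epsilon$-sufficient for all sample sizes at
once}. The last assertion shows that the first is stable under departures from the model of order
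$1/\sqrt n$. Under a fixed misspecification, it only bounds the error on the normalised
log-likelihood by a multiple of $h^p$.

\begin{theorem}
\label{theo:hmm}
Under Assumption~\ref{assum:hmm}, there is an integer $n_0$ with the following property. If $\delta$
denotes the $L^1$ distance between the laws of $Y_{1:n_0}$, then Proposition~\ref{prop:geom} and
assertions 1--3 of Theorem~\ref{theo:main} hold for all $n\ge n_0$.
\end{theorem}

For these hidden Markov models, whether or not the states can be distinguished, the posterior of the
static parameter can therefore be approximated from a recursion of fixed dimension, with an expected
error that does not grow with time.

\subsection{Rate of Convergence with $2d+1$ Averages}
The number of anchors needed above depends on the model. If only the rate matters, the number of
stored averages can be made to depend on $d$ alone. For a $(2d+1)\times Jd$ matrix $A$, the vector
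$A\hat s_n$ obeys \eqref{eq:Estep} with $A\bar s$ in place of $\bar s$. Let $\check\theta_n$ minimise
$|A\hat s_n-A\PE_\theta[\bar s(Y)]|$ over $\Theta$.

\begin{theorem}
\label{theo:rate}
Under Assumption~\ref{assum:iid}, fix $h$-dense anchors with $h$ small enough. For Lebesgue almost
every $A$, there is a constant $C$, which also depends on $A$ and on the anchors, such that
\begin{equation}
 \label{eq:whitney}
 \delta(\theta,\theta')\le C\left|A\PE_\theta[\bar s(Y)]-A\PE_{\theta'}[\bar s(Y)]\right|
 \qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
Moreover, for every $n\ge1$ and every density $\pi$,
\begin{gather*}
 \sup_\theta\PE_\theta\big[\KL_1(\theta\|\check\theta_n)\big]\le C/n,\\
 \PE_\pi\big[\Hel^2(\pi,g_{\check\theta_n})\big]
 \le C\big(1+\PE_\pi|\bar s(Y)|^2\big)\Big(\inf_\theta\Hel^2(\pi,g_\theta)+1/n\Big).
\end{gather*}
\end{theorem}

By \eqref{eq:KL}, no procedure can reliably separate two distributions of the model when $\delta$ is
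a small multiple of $1/\sqrt n$. The accuracy of $\check\theta_n$ is thus of the best possible order,
at singular points as well as at regular ones.

Analyticity cannot be replaced by smoothness in \eqref{eq:whitney}. Take
$g(y;\theta)=1+\sum_j a_j(\theta)\cos(2\pi jy)$ for $y,\theta\in[0,1]$, where the $a_j$ are smooth
bumps with disjoint supports and sufficiently small heights. The Fourier coefficients of any square
integrable statistic tend to zero, so that no finite family of such statistics satisfies
\eqref{eq:whitney}.

%==================================================================
\section{Application to Poisson Mixtures}
\label{sec:pois}
At regular points, the averaged online EM algorithm loses nothing asymptotically. One might therefore
hope that a fixed number of adaptively chosen statistics could make the error in \eqref{eq:suff} tend
to zero. We examine this question in the first example of \cite{cappe:moulines:2009},
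\[
 g(y;\theta)=\sum_{j=1}^m\omega_j\,\rme^{-\lambda_j}\frac{\lambda_j^y}{y!},\qquad y=0,1,2,\dots
\]
Here $m\ge2$, the intensities belong to $[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$, and the
weights range over the closed simplex, parameterised by the first $m-1$ of them. Since
$g(y;\theta)\ge\rme^{-\lambda_+}\lambda_-^y/y!$, we have $\|\ell_y\|_{C^k}\le C_k^{y+1}$ and
Assumption~\ref{assum:iid} holds.

A lower bound for arbitrary algorithms has to count bits, because one exact real number can encode
the sample. A \emph{one-pass algorithm with $B$ bits} is a recursion $M_t=F_t(M_{t-1},Y_t,U_t)$,
$1\le t\le n$, with a fixed initial state and values in a set of at most $2^B$ elements. The $U_t$
are independent random seeds, and the $F_t$ are arbitrary measurable maps which may depend on $n$. Let
$B_n(\epsilon)$ be the least $B$ for which $M_n$ can be $\epsilon$-sufficient.

\begin{theorem}
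\label{theo:pois}
For this model there are constants $c,C>0$ such that, for all sufficiently small $\epsilon$,
\[
 c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}
 \le\liminf_{n\to\infty}\frac{B_n(\epsilon)}{\log n}
 \le\limsup_{n\to\infty}\frac{B_n(\epsilon)}{\log n}
 \le C\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\]
In particular, no sequence of one-pass algorithms with $O(\log n)$ bits is $\epsilon_n$-sufficient
with $\epsilon_n\to0$.
\end{theorem}

The upper bound is attained by counting the small values of $Y$ and imputing the rest of the
log-likelihood from a pilot, as in \eqref{eq:Mstep}. The lower bound comes from a component of weight
$1/\sqrt n$. As its intensity varies, the corresponding scores span an infinite-dimensional space,
and each dimension that is retained costs a multiple of $\log n$ bits. The latter principle is due,
for coin flips, to \cite{braverman:2020}; see also \cite{braverman:2024} and, for mean estimation,
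\cite{wu:wang:deng:2026}.

%==================================================================
\section{Conclusion}
Under Assumption~\ref{assum:iid} or~\ref{assum:hmm}, and for well-specified data, a fixed number of
online E-steps preserves likelihood and Bayesian inference to any given expected accuracy, however
long the stream. For Poisson mixtures, we have also determined the order of the memory that this
accuracy requires.

These results concern the information held in memory. The constants are not explicit, the number of
anchors is exponential in $d$, and we have not bounded the cost of evaluating \eqref{eq:Mstep}, which
involves model expectations and a global optimisation over $\Theta$. Non-compact parameter sets and
regression models with an unspecified covariate law are not covered.

%==================================================================
\appendix
\section{Proofs}
\label{sec:proofs}
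Let $\mathcal K=\Theta\times\Theta$. We write $u\asymp v$ when $cv\le u\le Cv$. Two results from
analytic geometry are used.
\begin{description}
\item[(N)] The ring of germs of real analytic functions along a compact semianalytic set, such as
$\mathcal K$, is Noetherian \citep{frisch:1967}.
\item[(R)] Consider finitely many real analytic functions, none identically zero, on a connected open
neighbourhood $\mathcal V$ of $\mathcal K$. There are finitely many analytic maps $\chi$ from a
neighbourhood of $[-1,1]^{2d}$ into $\mathcal V$ such that the sets $\chi([-1,1]^{2d})$ cover
$\mathcal K$, and each function composed with each $\chi$ is a monomial times an analytic function
without zeros. This is the local form of Hironaka's theorem
(\citealp[Section 4]{bierstone:milman:1988}; \citealp[Chapter 2]{watanabe:2009}).
\end{description}
We also use the compact embedding of the Sobolev space of order $\sigma$ in $C^j(\Theta)$ for
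$\sigma>j+d/2$, and the elementary inequalities
\begin{equation}
 \label{eq:logmean}
 \min(u,v)\,|\log u-\log v|\le|u-v|\le\frac{u+v}2\,|\log u-\log v|,\qquad u,v>0 .
\end{equation}

The first lemma turns a bound whose constant depends on the function into a uniform one.

\begin{lemma}
\label{lem:division}
Let $b$ be a non-constant analytic map from a neighbourhood of $\Theta$ to $\rset^N$, and set
$D(\theta,\theta')=|b(\theta)-b(\theta')|$. There are finitely many analytic maps
$\chi:[0,1]^{2d}\to\mathcal K$, whose images cover $\mathcal K$, and multi-indices $a=a(\chi)$ such
that $D\circ\chi(x)\asymp x^a$. There are also $k\ge1$ and $C$ with the following property. If
$u\in C^\infty(\mathcal K)$ satisfies $|u|\le C_uD$ for some finite $C_u$, then each
$x^{-a}\,u\circ\chi(x)$ extends smoothly to $[0,1]^{2d}$, and $|u|\le C\|u\|_{C^k}D$ on $\mathcal K$.
\end{lemma}

\begin{proof}
Apply (R) to $D^2$ and to the constraints $P_i(\theta)$ and $P_i(\theta')$. Since $D^2\ge0$, its
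monomials have even exponents $2a$. Split each cube into closed orthants. Each constraint has a
constant sign in the interior of an orthant. Keep the orthants in whose interior all constraints are
positive, and identify them with $[0,1]^{2d}$ by reflection. Their images lie in $\mathcal K$ and
contain every point where all constraints are positive. Such points are dense in the convex body
$\mathcal K$, so these compact images cover it.

Let $w=u\circ\chi$. As $|w|$ is bounded by a multiple of $x^a$, its derivatives in $x_1$ of order less
than $a_1$ vanish on $\{x_1=0\}$. If $a_1\ge1$, Taylor's formula gives
\[
 \frac{w(x)}{x_1^{a_1}}=\int_0^1\frac{(1-t)^{a_1-1}}{(a_1-1)!}\,
 (\partial_1^{a_1}w)(tx_1,x_2,\dots,x_{2d})\,\rmd t .
\]
This quotient is smooth and is bounded by a multiple of $\prod_{i\ge2}x_i^{a_i}$, so the argument can
be repeated for the other coordinates. Thus $w/x^a$ is smooth and bounded by $\sup|\partial^aw|$,
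which is at most $C\|u\|_{C^{|a|}}$ by the chain rule. Take $k\ge1$ at least as large as every $|a|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
The functions $(\theta,\theta')\mapsto\ell_y(\theta)-\ell_y(\theta')$ are analytic near $\mathcal K$.
By (N), the ideal that they generate is generated by those associated with finitely many values
$y_1,\dots,y_N$. Let $b=(\ell_{y_1},\dots,\ell_{y_N})$ and define $D$ as in Lemma~\ref{lem:division}.
If $\psi$ is a finite linear combination of the $\ell_y$, then $\psi(\theta)-\psi(\theta')$ belongs to
the ideal and is therefore bounded on $\mathcal K$ by a multiple of $D$. The lemma yields
\begin{equation}
 \label{eq:lipD}
 |\psi(\theta)-\psi(\theta')|\le C\|\psi\|_{C^k}D(\theta,\theta').
\end{equation}
For $\sigma>k+d/2$, this extends by continuity to all $\psi\in\calE$.

Let $\phi(\theta)\in\calE$ represent evaluation at $\theta$, so that
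$\psi(\theta)=\pscal{\psi}{\phi(\theta)}$, and put $\Delta=\|\phi(\theta)-\phi(\theta')\|$. Then
$\Delta\le CD$ by \eqref{eq:lipD}, and $D\le C\Delta$ by the Cauchy-Schwarz inequality. Let
$\mathcal C$ be the closure of the set of unit vectors
\[
 v=\{\phi(\theta)-\phi(\theta')\}/\Delta,\qquad\Delta>0 .
\]
By \eqref{eq:lipD}, these vectors satisfy $|\pscal{\psi}{v}|\le C\|\psi\|_{C^k}$ for all
$\psi\in\calE$. By the Hahn-Banach theorem, they lie in the image of a bounded set under the adjoint
of the embedding $\calE\to C^k(\Theta)$. The adjoint of a compact operator is compact, so $\mathcal C$
is compact.

We now compare $\Delta$ with $\delta$. Put $g_-(y)=\min_\Theta g(y;\cdot)>0$. Since
$\log g_\theta(y)-\log g_{\theta'}(y)=\Delta\pscal{\ell_y}{v}$, \eqref{eq:logmean} gives
\begin{equation}
 \label{eq:pointwise}
 \Delta\,|\pscal{\ell_y}{v}|\,g_-(y)\le|g_\theta(y)-g_{\theta'}(y)|
 \le\Delta\,\|\ell_y\|\,\frac{g_\theta(y)+g_{\theta'}(y)}2 .
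\end{equation}
The map $v\mapsto\int|\pscal{\ell_y}{v}|g_-(y)\,\mu(\rmd y)$ is continuous on $\calE$. If it vanishes
at $v$, then $\pscal{\ell_y}{v}=0$ for almost every $y$. By the support convention of
Section~\ref{sec:def}, this then holds for every retained $y$, whence $v=0$. The map thus has a
positive minimum on $\mathcal C$. Integrating \eqref{eq:pointwise} gives
$\delta\asymp\Delta\asymp D$, which proves \eqref{eq:lip} and \eqref{eq:embed}.

Multiplying the upper bound in \eqref{eq:pointwise} by $\|\ell_y\|$ and integrating gives the first
part of \eqref{eq:meanvar}. The second part follows from independence. With
$\psi=\bar L_\theta-\bar L_{\theta'}$, we have
\begin{equation}
 \label{eq:jeffreys}
 \KL_n(\theta\|\theta')+\KL_n(\theta'\|\theta)=n\{\psi(\theta)-\psi(\theta')\},
\end{equation}
so that \eqref{eq:lip} and \eqref{eq:meanvar} imply the upper bound in \eqref{eq:KL}. The lower bound
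is Pinsker's inequality, as $\KL_n=n\KL_1$.
\end{proof}

Two further lemmas are needed for Theorem~\ref{theo:main}. The first is a standard sampling
inequality \citep{wendland:2005}, whose short proof we include.

\begin{lemma}
\label{lem:sampling}
Let $0\le j<l$ be integers. For $h$ small enough, any $u\in C^l(\Theta)$ that vanishes on an $h$-dense
subset of $\Theta$ satisfies $\|u\|_{C^j}\le Ch^{l-j}\|u\|_{C^l}$.
\end{lemma}

\begin{proof}
Fix $x\in\Theta$ and a constant $\kappa\ge1$, with $\kappa h\le1$. Let $P$ be the Taylor polynomial of
degree $l-1$, at $z=0$, of $z\mapsto u(x+\kappa hz)$, and let $|P|$ be the norm of its coefficients.
By convexity, $x+\kappa h(\Theta-x)\subset\Theta$. Each $z\in\Theta-x$ is therefore within $1/\kappa$
of a point $z'$ such that $x+\kappa hz'$ is a zero of $u$ in $\Theta$. There,
$|P(z')|\le C(\kappa h)^l\|u\|_{C^l}$. Equivalence of norms on polynomials gives, with $C$ independent
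of $x$ and $\kappa$,
\[
 |P|\le C\sup_{z\in\Theta-x}|P(z)|\le C(\kappa h)^l\|u\|_{C^l}+C|P|/\kappa .
\]
Choose $\kappa$ large enough to absorb the last term. The coefficients of $P$ are
$(\kappa h)^{|a|}\partial^au(x)/a!$, and the result follows.
\end{proof}

\begin{lemma}
\label{lem:posterior}
Assume \eqref{eq:lip}--\eqref{eq:KL} for a given $n$. Let $\hat L_n$ be any continuous function on
$\Theta$ computed from the data, and put $e=\hat L_n-L_n$. Suppose that, for some random variable
$\eta$,
\[
 |e(\theta)-e(\theta')|\le\eta\sqrt n\,\delta(\theta,\theta')\quad\text{for all }\theta,\theta',
 \qquad\sup_\theta\PE_\theta[\eta^2]\le\epsilon^2\le1 .
\]
Then a maximiser of $\hat L_n$ satisfies assertion 2 of Theorem~\ref{theo:main} with $\epsilon$ in
place of $h^p$. For every prior $\nu$, the measure $\hat\nu_n\propto\rme^{\hat L_n}\nu$ satisfies
\eqref{eq:suff} with $C\epsilon$ in place of $\epsilon$.
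\end{lemma}

\begin{proof}
Let $\theta^\star$ be the true parameter, and set
\[
 Z(\theta)=\sqrt n\,\delta(\theta,\theta^\star),\qquad
 V=\eta+Cn^{-1/2}\|L_n-n\bar L_{\theta^\star}\| .
\]
By \eqref{eq:meanvar}, $\PE_{\theta^\star}[V^2]\le C$. We have
$n\{\bar L_{\theta^\star}(\theta)-\bar L_{\theta^\star}(\theta^\star)\}=-\KL_n(\theta^\star\|\theta)$.
Hence, by \eqref{eq:lip} and \eqref{eq:KL}, the functions $L^t=L_n+te$, $0\le t\le1$, satisfy
\begin{equation}
 \label{eq:quad}
 -CZ^2-VZ\le L^t(\theta)-L^t(\theta^\star)\le-c_0Z^2+VZ
\end{equation}
for a constant $c_0>0$. The maximisers of $L^0$ and $L^1$ thus lie in $\{Z\le V/c_0\}$, where the
oscillation of $e$ is at most $2\eta V/c_0$. This oscillation bounds
$\max L_n-L_n(\hat\theta_n)$, and taking expectations proves the first claim.

Let $\nu^t\propto\rme^{L^t}\nu$, and define
\[
 \Gamma(\theta^\star)=\frac{\int\rme^{-c_0Z^2/2}\,\rmd\nu}{\nu(Z\le1)} .
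\]
Use the upper bound in \eqref{eq:quad} for the numerator of $\nu^t$, and the lower bound on
$\{Z\le1\}$ for its normalising constant. This gives
$\int\rme^{c_0Z^2/4}\,\rmd\nu^t\le\Gamma(\theta^\star)\rme^{C(1+V^2)}$. By Jensen's inequality,
$\int Z^2\,\rmd\nu^t\le C\{1+V^2+\Gamma(\theta^\star)\}$. The derivative of $\nu^t$ in $t$ is
$(e-\int e\,\rmd\nu^t)\nu^t$, and therefore
\begin{equation}
 \label{eq:tv}
 \|\nu^1-\nu^0\|_{\mathrm{TV}}\le\sup_t\int|e-e(\theta^\star)|\,\rmd\nu^t
 \le C\eta\{1+V^2+\Gamma(\theta^\star)\}^{1/2}.
\end{equation}

It remains to bound $\int\Gamma\,\rmd\nu$ independently of $\nu$ and $n$. Partition $\rset^N$ into
cubes of side $c/\sqrt n$, and let $Q_i$, $i\in\mathbb Z^N$, be their inverse images under $b$. By
\eqref{eq:embed}, if $c$ is small and $\theta^\star\in Q_i$, then $Z\le1$ on $Q_i$ and
$\rme^{-c_0Z^2/2}\le C\rme^{-c'|i-j|^2}$ on $Q_j$, for some $c'>0$. Consequently,
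\[
 \int\Gamma\,\rmd\nu\le C\sum_i\sum_j\nu(Q_j)\rme^{-c'|i-j|^2}\le C .
\]
Take the expectation of \eqref{eq:tv}, integrate over $\theta^\star$ and apply the Cauchy-Schwarz
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The operator $\Pi=\calI G$ is the orthogonal projection of $\calE$ onto $(\ker G)^\perp$. For
$\psi\in\calE$, the function $\psi^\perp=\psi-\Pi\psi$ vanishes at $\theta_0$ and its gradient
vanishes at the anchors. Lemma~\ref{lem:sampling}, applied to its first derivatives with $j=k-1$ and
$l=k+p-1$, gives $\|\psi^\perp\|_{C^k}\le Ch^p\|\psi^\perp\|_{C^{k+p}}\le Ch^p\|\psi\|$. As
$\psi^\perp\in\calE$, \eqref{eq:lip} implies
\begin{equation}
 \label{eq:resid}
 |\psi^\perp(\theta)-\psi^\perp(\theta')|\le Ch^p\|\psi\|\,\delta(\theta,\theta').
\end{equation}
Take $\psi=\bar L_\theta-\bar L_{\theta'}$ and write $\delta=\delta(\theta,\theta')$. By
\eqref{eq:jeffreys}, \eqref{eq:resid} and Proposition~\ref{prop:geom},
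\[
 c\delta^2\le\psi(\theta)-\psi(\theta')\le C\|\Pi\psi\|\,\delta+Ch^p\delta^2 .
\]
For $h_0$ small enough, it follows that
\begin{equation}
 \label{eq:lower}
 \|\Pi(\bar L_\theta-\bar L_{\theta'})\|\ge c\,\delta(\theta,\theta').
\end{equation}

The pilot minimises $\|\Pi(L_n/n-\bar L_\theta)\|$. By \eqref{eq:lower} and the triangle inequality,
$\delta(\tilde\theta_n,\theta)\le C\|L_n/n-\bar L_\theta\|$ for every $\theta$. Together with
\eqref{eq:meanvar}, this yields
\[
 \|L_n-n\bar L_{\tilde\theta_n}\|\le C\inf_\theta\|L_n-n\bar L_\theta\| .
\]
By \eqref{eq:Mstep}, $L_n-\hat L_n=(L_n-n\bar L_{\tilde\theta_n})^\perp$. Hence \eqref{eq:resid} gives
\eqref{eq:likerr} with $W_n=Cn^{-1/2}\inf_\theta\|L_n-n\bar L_\theta\|$, whose second moment is
bounded by \eqref{eq:meanvar}. Assertions 2 and 3 follow from Lemma~\ref{lem:posterior} with
$\eta=h^pW_n$.

The derivation of \eqref{eq:likerr} did not use the law of the data. Under $\pi$, we may assume that
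$\PE_\pi\|\ell_Y\|^2$ is finite. Then $\PE_\pi\|L_n-n\PE_\pi[\ell_Y]\|^2\le n\PE_\pi\|\ell_Y\|^2$ and,
by the Cauchy-Schwarz inequality,
\begin{equation}
 \label{eq:bias}
 \|\PE_\pi[\ell_Y]-\PE_\theta[\ell_Y]\|^2
 \le2\big(\PE_\pi\|\ell_Y\|^2+\PE_\theta\|\ell_Y\|^2\big)\Hel^2(\pi,g_\theta).
\end{equation}
This proves assertion 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hmm}]
The proof of assertions 1--3 used independence only through \eqref{eq:lip}--\eqref{eq:KL}, so it
suffices to establish these bounds. The log-likelihood of each finite string is analytic near
$\Theta$. The first two paragraphs of the proof of Proposition~\ref{prop:geom} therefore apply to this
larger family. They give $b$, $k$, \eqref{eq:lipD}, $\Delta\asymp D$ and the compactness of
$\mathcal C$.

\emph{Forgetting.} Let $u_{t,j}$ be the conditional log-likelihood of $Y_t$ given the $j$ preceding
observations, minus its value at $\theta_0$. Put $u_{t,-1}=0$ and $\xi_{t,j}=u_{t,j}-u_{t,j-1}$. Then
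$\xi_{t,j}\in\calE$ is a function of $Y_{t-j:t}$, and
\begin{equation}
 \label{eq:telescope}
 L_n=\sum_{j=0}^{n-1}\sum_{t=j+1}^n\xi_{t,j}.
\end{equation}
The transition probabilities have a positive lower bound on $\Theta$. Hence all prediction
probabilities are bounded below, and the filter forgets its initial law geometrically, uniformly in
$\theta$ and in the observations \citep[Chapter 4]{cappe:moulines:ryden:2005}. It follows that
$\|\xi_{t,j}\|_{C^0}\le C\rho^j$ for $j\ge1$ and some $\rho<1$. On the other hand, \eqref{eq:fisher}
applied to blocks gives
\[
 \|\xi_{t,j}\|_{C^{2\sigma}}\le C\Big\{\sum_{s=t-j}^t\big(1+R_{2\sigma}(Y_s)\big)\Big\}^{2\sigma}.
\]
By the Sobolev interpolation inequality $\|\xi\|^2\le C\|\xi\|_{C^0}\|\xi\|_{C^{2\sigma}}$, we obtain,
after increasing $\rho<1$,
\begin{equation}
 \label{eq:forget}
 \sup_\theta\PE_\theta\|\xi_{t,j}\|^2\le C\rho^{2j},\qquad j\ge0 .
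\end{equation}

\emph{Mean and variance.} The joint chain of states and observations is uniformly ergodic, uniformly
in $\theta$. The correlation between square integrable functions of two disjoint blocks thus decays
geometrically with the gap. Applying this to the coordinates in an orthonormal basis of $\calE$, we
see that the inner sum in \eqref{eq:telescope} has variance at most $Cn(j+1)\rho^{2j}$. Minkowski's
inequality gives $\PE_\theta\|L_n-n\bar L_\theta\|^2\le Cn$. Next, \eqref{eq:telescope} and
\eqref{eq:forget} imply $\PE_\theta\|L_{j+1}\|^2\le C(j+1)^2$. The upper bound in
\eqref{eq:pointwise}, written for blocks of length $j+1$, then gives
\[
 \|\PE_\theta[\xi_{t,j}]-\PE_{\theta'}[\xi_{t,j}]\|\le C(j+1)\rho^j\Delta .
\]
Summing, we get $\|\bar L_\theta-\bar L_{\theta'}\|\le C\Delta$.

\emph{Choice of $n_0$.} For each length $j$, the map
\[
 v\mapsto\int|\pscal{L_j}{v}|\,\min_\Theta g(y_{1:j};\cdot)\,\mu^{\otimes j}(\rmd y_{1:j})
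\]
is continuous, and no $v\in\mathcal C$ is a zero of all these maps. By compactness, the maximum of
the first $n_0$ of them is bounded below on $\mathcal C$, for some $n_0$. The $L^1$ distance between
block laws increases with the block length, so \eqref{eq:pointwise} gives
$\delta\asymp\Delta\asymp D$. As $D$ does not depend on $\sigma$, the same $n_0$ serves for all
$\sigma$. This proves \eqref{eq:lip}--\eqref{eq:meanvar} and, by \eqref{eq:jeffreys}, the upper bound
in \eqref{eq:KL}.

\emph{Lower bound in \eqref{eq:KL}.} Choose a set of blocks of length $n_0$ whose probability under
$\theta$ exceeds that under $\theta'$ by $\delta/2$. Let $T$ count the windows of $Y_{1:n}$ that
belong to it. By uniform ergodicity, the Doob martingale of $T$ with respect to the joint chain has
increments bounded by a constant. The Azuma-Hoeffding inequality gives
$\log\PE_{\theta'}\exp\{x(T-\PE_{\theta'}T)\}\le Cnx^2$ for all real $x$. By the Donsker-Varadhan
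variational inequality, for $n\ge n_0$,
\[
 \KL_n(\theta\|\theta')\ge\sup_x\big\{x(n-n_0+1)\delta/2-Cnx^2\big\}\ge cn\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
Take $h\le h_0$ in Theorem~\ref{theo:main} with $p=1$, and put
$\Psi(\theta)=\PE_\theta[\bar s(Y)]=G\bar L_\theta$. The linear maps $G$ and $\calI$ are bounded, so
\eqref{eq:meanvar} and \eqref{eq:lower} give $|\Psi(\theta)-\Psi(\theta')|\asymp\delta\asymp D$.

The map $\Psi$ is smooth on $\Theta$. Indeed, $\partial^ag_\theta/g_\theta$ is a polynomial in the
derivatives of $\ell_y$, so that $\int|\bar s|\,|\partial^ag_\theta|\,\rmd\mu$ is bounded on $\Theta$
for every $a$. By Fubini's theorem along segments, each function
$\int\bar s\,\partial^ag_\theta\,\rmd\mu$ is Lipschitz, and its derivatives are the corresponding
functions of the next order.

By Lemma~\ref{lem:division}, in each chart $(\theta,\theta')=\chi(x)$ we have
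$\Psi(\theta)-\Psi(\theta')=x^aw(x)$, where $w$ is smooth on $[0,1]^{2d}$ and $|w|\ge c$. Cover the
cube by $O(r^{-2d})$ balls of radius $r$, with centres $x_i$ in the cube, and restrict $A$ to a
bounded set. If $Aw(x)=0$ for some $x$, then $|Aw(x_i)|\le Cr$ for some $i$. Since $|w(x_i)|\ge c$,
each of these conditions defines a set of matrices of measure $O(r^{2d+1})$. Letting $r\to0$ shows
that, for almost every $A$, $Aw$ has no zero in any chart. By compactness, $|Aw|$ is then bounded
below, which proves \eqref{eq:whitney}.

It follows that $\delta(\check\theta_n,\theta)\le C|\hat s_n-\Psi(\theta)|$ for every $\theta$. Both
risk bounds now follow from $\Hel^2(g_\theta,g_{\theta'})\le\KL_1(\theta\|\theta')\le C\delta^2$, the
variance bound for $\hat s_n$, and \eqref{eq:bias} with $\bar s(Y)$ in place of $\ell_Y$.
\end{proof}

The lower bound in Theorem~\ref{theo:pois} requires a version, for general increments, of the bound of
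\cite{braverman:2020} on approximate counters. The proof follows their idea of adding up information
over time scales. For a one-pass algorithm and a function $z$ with values in $\rset^r$, write
$S_t=\sum_{i\le t}z(Y_i)$ and $\bar S_t=\PE[S_t\mid M_t]$.

\begin{lemma}
\label{lem:counters}
Let the $Y_i$ be independent and identically distributed, and let $z(Y_1)$ be centred with identity
covariance. For $n$ larger than a constant depending only on the law of $z(Y_1)$, any one-pass
algorithm with $B$ bits and $\PE|S_n-\bar S_n|^2\le rn/100$ has $B\ge(r/12)\log_2n$.
\end{lemma}

\begin{proof}
Put $v(t)=\PE|S_t-\bar S_t|^2=rt-\PE|\bar S_t|^2$. For $s<t$, the state $M_t$ is a function of $M_s$
and of inputs independent of the past. Hence $\bar S_t=\PE[\bar S_s+S_t-S_s\mid M_t]$ and
\[
 \PE|(S_t-S_s)-(\bar S_t-\bar S_s)|^2=v(t)-v(s).
\]
Let $t$ minimise $v(t)-rt/50$ over $\{0,\dots,n\}$. The minimum is at most $-rn/100$, so $t\ge n/2$.
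Moreover, $v(t)-v(s)\le r(t-s)/50$ for all $s<t$.

For $50^{j+1}\le t$, set $s=t-50^{j+1}$ and $s'=t-50^j$, and define
\[
 V=\frac{S_{s'}-S_s}{\sqrt{s'-s}},\qquad\hat V=\frac{\bar S_t-\bar S_s}{\sqrt{s'-s}} .
\]
Then $\PE|V-\hat V|^2\le4r50^j/(49\cdot50^j)<r/12$. Let $I_j$ be the mutual information, in nats,
between $M_t$ and the inputs of the block $(s,s']$, given all inputs up to time $s$. The variable $V$
is independent of those earlier inputs, and $\hat V$ is a function of them and of $M_t$. The
Donsker-Varadhan inequality gives
\[
 I_j\ge-\PE|V-\hat V|^2-\log\sup_{x\in\rset^r}\PE\big[\rme^{-|V-x|^2}\big].
\]
By the central limit theorem, the supremum tends to $3^{-r/2}$ as $j\to\infty$. Hence $I_j\ge r/3$ for
all $j$ beyond a constant. The blocks are disjoint, so the chain rule yields
$B\log2\ge\sum_jI_j\ge r\log n/(3\log50)-O(1)$. Finally, $3\log50<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pois}]
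\emph{Upper bound.} For $0\le y\le J$, store the number $N_y$ of observations equal to $y$. This takes
$(J+1)\lceil\log_2(n+1)\rceil$ bits. Fix $\sigma>k+d/2$. Since $\|\ell_y\|\le C^{y+1}$, for large $J$,
\[
 \tau^2:=\sup_\theta\PE_\theta\big[\|\ell_Y\|^2\one\{Y>J\}\big]\le\rme^{-cJ\log J}.
\]
By \eqref{eq:pointwise}, the values $y>J$ contribute at most $C\tau\delta$ to $\delta$. For large $J$,
we thus have $\sum_{y\le J}|g_\theta(y)-g_{\theta'}(y)|\ge\delta(\theta,\theta')/2$. Let
$\tilde\theta_n$ minimise $\sum_{y\le J}|N_y/n-g_\theta(y)|$. By Minkowski's inequality,
\[
 \PE_\theta\big[\delta^2(\tilde\theta_n,\theta)\big]
 \le\frac Cn\Big(\sum_y\sqrt{g_\theta(y)}\Big)^2\le\frac Cn .
\]
Define $\hat L_n=\sum_{y\le J}N_y\ell_y+n\sum_{y>J}g(y;\tilde\theta_n)\ell_y$. Separating variance and
bias, and using \eqref{eq:pointwise} again, we get
\[
 \PE_\theta\|\hat L_n-L_n\|^2
 \le2n\tau^2+Cn^2\tau^4\,\PE_\theta\big[\delta^2(\tilde\theta_n,\theta)\big]\le Cn\tau^2 .
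\]
By \eqref{eq:lip}, Lemma~\ref{lem:posterior} applies with $\eta=Cn^{-1/2}\|\hat L_n-L_n\|$. The counts
are therefore $C\tau$-sufficient, and it is enough to take $J$ of order
$\log(1/\epsilon)/\log\log(1/\epsilon)$.

\emph{Lower bound.} Let $p_\lambda$ be the Poisson density. All expectations below are taken under
$p_{\lambda_-}$. For $r\ge2$ and $1\le j\le r$, put
\[
 \lambda^{(j)}=\lambda_-+\frac jr(\lambda_+-\lambda_-),\qquad
 t_j=\frac{\lambda^{(j)}-\lambda_-}{\sqrt{\lambda_-}},\qquad
 \zeta_j=\frac{p_{\lambda^{(j)}}}{p_{\lambda_-}}-1 .
\]
The vector $\zeta(Y)$ is centred, with covariance $\Sigma_{ij}=\exp(t_it_j)-1\le C$. For
$x\in\rset^r$,
\[
 x^T\Sigma x\ge\frac1{r!}\sum_{l=1}^r\Big(\sum_{j=1}^rx_jt_j^l\Big)^2 .
\]
The Lagrange polynomials for the equally spaced nodes $0,t_1,\dots,t_r$ have coefficients bounded by
$(Cr)^r$, and they express each $x_j$ as a linear combination of the inner sums. The smallest
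eigenvalue of $\Sigma$ is thus at least $\rme^{-Cr\log r}$.

The density $(1-n^{-1/2})p_{\lambda_-}+n^{-1/2}p_{\lambda^{(j)}}$ belongs to the model. Its
log-likelihood ratio against $p_{\lambda_-}$ is
\[
 \Lambda_j=\sum_{i=1}^n\log\{1+n^{-1/2}\zeta_j(Y_i)\}=V_j-\Sigma_{jj}/2+o_{\mathbb P}(1),
 \qquad V_j=n^{-1/2}\sum_{i=1}^n\zeta_j(Y_i).
\]
Suppose that $M_n$ is $\epsilon$-sufficient. Applying \eqref{eq:suff} to the uniform prior on these two
distributions gives a function $\beta_j$, with values in $[0,1]$, such that
$\PE|(1+\rme^{-\Lambda_j})^{-1}-\beta_j(M_n)|\le2\epsilon$. Let $\kappa=\frac12\log(1/\epsilon)$. The
map $x\mapsto\log\{x/(1-x)\}+\Sigma_{jj}/2$, truncated to $[-\kappa,\kappa]$, is Lipschitz on $[0,1]$
with constant $C\rme^\kappa$. Let $\hat V_j$ be its value at $\beta_j(M_n)$. The variables $V_j$ are
asymptotically Gaussian, with uniformly integrable squares, so that
\[
 \PE|V_j-\hat V_j|^2\le C\kappa\rme^\kappa\epsilon+C\rme^{-\kappa}+o(1)\le C\epsilon^{1/3}+o(1),
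\]
where the $o(1)$ term does not depend on the algorithm. With $z=\Sigma^{-1/2}\zeta$, it follows that
\[
 \frac{\PE|S_n-\bar S_n|^2}{rn}\le C\rme^{Cr\log r}\epsilon^{1/3}+o(1).
\]
Take $r=\lfloor c\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor$ with $c$ small. For small $\epsilon$ and
large $n$, the right-hand side is less than $1/100$, and Lemma~\ref{lem:counters} gives the lower
bound. The last assertion follows because this bound tends to infinity as $\epsilon\to0$.
\end{proof}

\end{document}
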